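# Private Experimentation, Omission Rules, and Bounded Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with state-independent preferences runs costless private experiments in sequence and shows some of the results, undated, to a receiver. Lou (2023) requires him to show an initial segment. I consider every rule on the dates shown that permits full disclosure and is closed under right truncation. States and actions are finite. The receiver does not randomize and has a unique best action in each state. The *depth* of a rule is the number of leading entries of a long report whose dates can be bounded. With unrestricted experiments, rules of positive depth have the same equilibrium outcomes as right truncation, and all others have the same outcomes as free cherry-picking. If the sender can run only the garblings of a noisy experiment, the receiver can approach her full-information payoff for all priors and preferences if and only if the depth is infinite. In a symmetric approval problem, depth $k$ leaves her, in her best equilibria, more than a share $1/e$ of the value of $k$ unselected observations, and I find the exact worst case. If the sender in that problem can only repeat a given pass/fail test, the criterion for learning under all such tests is that the rule does not percolate.

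## 1 Introduction

A sender who experiments in private would like to leave some results out of his report. Lou (2023) studies a strict limit on this freedom, *right truncation*: the sender may end his report early but may skip nothing. He shows that the equilibrium beliefs are those at which the sender would not gain from learning more.

Reporting standards are often looser. A laboratory may discard a few runs, or a fixed share of them. A fund may choose the first month of its track record as well as the last. I ask which part of right truncation does the work, and how much omission can be allowed before anything changes.

To answer this, I replace right truncation by a general *omission rule*, a list of the sets of dates whose results may be shown. The rule must permit full disclosure and be closed under right truncation. The receiver knows the rule but does not see the dates. The rule has *depth* at least $k$ if the first $k$ dates of all sufficiently long reports have a common bound.

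Throughout, states and actions are finite, experiments are free, and the sender cares only about the action. The receiver has a unique best action in each state and plays a pure strategy. The sender may randomize. I obtain four results.

(A) With unrestricted experiments there are just two kinds of rule. Every rule of positive depth has exactly the equilibrium outcomes of right truncation. Every rule of depth zero has exactly those of free cherry-picking. Only a bound on the start date matters.

(B) Suppose the feasible experiments are the garblings of one full-support experiment that identifies the state. Then the receiver can approach her full-information payoff in equilibrium, for all priors and preferences, if and only if the depth is infinite. Letting the sender show one result in a million does not prevent this. At any finite depth, a sufficiently skeptical receiver is never persuaded.

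(C) Under the same technology, consider a symmetric two-state approval problem. Let $\Delta$ be the total variation distance between the laws of $k$ unselected observations in the two states. Under every rule of depth at least $k$, the supremum over equilibria of the gap between the two approval probabilities is at least $\Delta(1-\Delta)^{(1-\Delta)/\Delta}>\Delta/e$. This is sharp for every $k$ and $\Delta$.

(D) Suppose instead that the sender in the approval problem can only repeat a given pass/fail test. The receiver can approach full information for all such tests if and only if the sender cannot indefinitely avoid a sparse random set of dates.

**Related Literature.** Earlier papers on private experimentation fix one omission rule. Lou (2023) takes right truncation. Felgenhauer and Schulte (2014) and Felgenhauer and Loerke (2017) allow any subset to be shown and make experiments costly. Arieli and Stewart (2025) and Dai, Fudenberg and Pei (2026) allow any subset of the private experiments and give the sender a privately known capacity. I know of no earlier classification of omission rules.

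Result (A) extends the finite version of Lou's characterization to all rules of positive depth. Its fixed-point step, which distorts an experiment to offset selection, is adapted from Arieli and Stewart. The depth-zero outcomes parallel those that Titova and Zhang (2025) find for an informed sender with verifiable messages.

With exogenous data, Jiang (2019) studies left truncation, and Gao (2022) studies free omission from a large dataset of unknown size. Fishman and Hagerty (1990), Zhang, Cheng and Conitzer (2019), and Di Tillio, Ottaviani and Sørensen (2021) study selection from a sample of known size. My extremal example in (C) builds on the best-of-$n$ selection familiar from that work. Results (B) and (C) cover general patterns of admissible dates, unlimited experimentation and adaptive design.

Three further tools are borrowed. Lemma 3 is a form of the credibility result of Glazer and Rubinstein (2006). Thinning a prover's options by a random hash is standard in complexity theory (Goldwasser and Sipser 1986; Valiant and Vazirani 1986). The proof of (D) is a sharp-threshold argument in the spirit of Margulis (1974). Grimmett, Liggett and Richthammer (2008) study a related percolation problem without incentives.

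## 2 A Motivating Example

Take Lou's professor and dean. Research is good with probability $1/5$. The dean grants a small raise from belief $2/5$ and a large one from belief $4/5$. These are worth $1$ and $6/5$ to the professor. Under right truncation, his best equilibrium uses a test that good research always passes and bad research passes with probability $1/16$. He gets the large raise with probability $1/4$ and earns $3/10$.

Now let his report begin at any of the first $N$ dates. The dean asks for a stricter test, whose false-pass rate $f$ solves $(1-f)^N=15/16$. The professor tries it up to $N$ times, and the outcome is unchanged. If the report may begin at any date, however, he eventually passes every test that he can pass at all. The dean then grants a raise only to good research, and his payoff falls to $6/25$.

Next suppose that the best available evidence is a referee report, favorable with probability $0.6$ for good research and $0.4$ for bad. Let the $j$th report shown be any of the first $10j$. A bad professor can then typically assemble an almost spotless file.

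Suppose, though, that each report carries a random serial number, and that the dean reads a file only if its string of serial numbers is on a sparse list. She chooses the density of the list so that about twenty of the professor's admissible selections qualify. Which ones qualify has nothing to do with their content. In a long file, all twenty are therefore likely to be about 60 percent favorable if research is good, and about 40 percent favorable if it is bad. Sections 5 and 6 make this precise, without commitment by the dean.

## 3 The Model

The state $\omega$ lies in a finite set $\Omega$, with $|\Omega|\ge2$, and has a full-support prior $\mu_0$. Receiver (she) chooses $a$ from a finite set $A$ and gets $u(a,\omega)$. She has a unique best action $a_\omega$ in each state. Sender (he) is initially uninformed and gets $v(a)$. Write $[t]=\{1,\dots,t\}$.

### 3.1 The Game

**Experiments.** An experiment $\lambda$ has a finite set of named outcomes and a distribution $\lambda(\cdot|\omega)$ over them in each state. A *result* is an experiment together with its outcome. Sender runs one experiment at each date $1,2,\dots$ until he stops. Outcomes are drawn independently given the state. The *blank* experiment has a single outcome.

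The technology is *unrestricted* if every experiment is feasible. It is *noisy* if the feasible experiments are the garblings of a *cap* $\bar\lambda$ whose distributions $\bar\lambda(\cdot|\omega)$ are pairwise distinct and have full support on a finite set $Y$.

**Omission Rules.** A rule is a collection $\mathcal F$ of finite sets of dates such that

- (R1) $[t]\in\mathcal F$ for every $t\ge0$;
- (R2) deleting the largest date of a set in $\mathcal F$ gives a set in $\mathcal F$.

After $t$ experiments, Sender may stop and choose any $I=\{i_1<\dots<i_m\}\in\mathcal F$ with $I\subset[t]$. His message lists the results at these dates, in order and without the dates. The empty message is *silence*. A state is *consistent* with a message if every listed outcome has positive probability in that state. I consider only messages and histories that are consistent with some state.

**Strategies and Equilibrium.** Sender uses a behavior strategy with countable supports that stops almost surely. Receiver uses a pure strategy. In an equilibrium:

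- (a) Receiver's belief follows Bayes' rule on the path, and is supported on consistent states off the path;
- (b) her action is optimal at that belief;
- (c) Sender's strategy is optimal after every history.

This is Lou's concept, except that Sender may randomize. If some strategy is optimal after every history, then any ex ante optimal strategy can be made to satisfy (c) by switching to the former at unreached histories. The *outcome* is the conditional distribution $p(a|\omega)$ of the action.

### 3.2 The Depth of a Rule

Let $\mathcal F_m$ consist of the $m$-element sets in $\mathcal F$, and put $i_0=0$.

**Definition 1.** Let $d_m$ be the largest $j\le m$ such that $i_j$ is bounded on $\mathcal F_m$. The *depth* of $\mathcal F$ is $d=\sup_m d_m\in\{0,1,\dots,\infty\}$.

By (R2), $d_m$ is nondecreasing in $m$. The table gives examples. Its last column is explained in Section 6.2.

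| Rule | Admissible dates | Depth | Percolates |
|---|---|---|---|
| Right truncation | $i_j=j$ | $\infty$ | no |
| Bounded gaps | $i_j-i_{j-1}\le g$ | $\infty$ | no |
| Proportional allowance | $i_j\le cj$, with $c>1$ | $\infty$ | yes |
| First $k$ compulsory | $i_j=j$ for $j\le k$ | $k$ | yes |
| Window | any interval | $0$ | yes |
| Free cherry-picking | any set | $0$ | yes |

Call a $j$-element set $K$ *$m$-free* if either $j=m$ and $K\in\mathcal F$, or $j<m$ and $\mathcal F_m$ contains sets that begin with $K$ and have $i_{j+1}$ arbitrarily large.

Suppose $K$ is $m$-free, and Sender's results at $K$ are the first $j$ entries of a length-$m$ message $n$ consistent with the true state. Then he can almost surely obtain $n$ by *retrying*. He picks a completion of $K$ that lies in the future, runs the remaining experiments of $n$ there, and repeats until the outcomes match.

Call the first $d_{|I|}$ dates of $I\in\mathcal F$ its *head*.

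**Lemma 1.** *If $d<\infty$, the set $\mathcal H$ of heads is finite. Moreover, for each value $j$ taken by the sequence $(d_m)$, there is a $j$-element set $K_j$ that is $m$-free whenever $d_m=j$.*

*Proof.* Each $\mathcal F_m$ has finitely many heads. Take $m_0$ with $d_{m_0}=d$. By (R2), every head from $\mathcal F_m$ with $m\ge m_0$ is a head from $\mathcal F_{m_0}$. So $\mathcal H$ is finite.

If $d_m=j$, some $j$-element head is $m$-free. This is trivial if $j=m$, and otherwise holds because $i_{j+1}$ is unbounded on $\mathcal F_m$. By (R2), these nonempty finite collections of $m$-free heads shrink as $m$ grows. Hence they have a common member. ∎

## 4 Equilibrium Analysis with Unrestricted Experiments

An outcome is *obedient* if $\sum_\omega\mu_0(\omega)p(a|\omega)[u(a,\omega)-u(a',\omega)]\ge0$ for all $a,a'$.

**Definition 2.** An outcome is *additional-learning-proof* (ALP) if $p(a|\omega)>0$ implies $v(a)\ge v(a_\omega)$. It is *flat* if, for each $\omega$, $v$ is constant on the support of $p(\cdot|\omega)$.

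The term ALP is Lou's. I use the state-by-state form that he gives for two states, which Dai, Fudenberg and Pei call credibility.

**Theorem 1.** *Let the technology be unrestricted.*

*(I) If $d\ge1$, the equilibrium outcomes are exactly the obedient ALP outcomes.*

*(II) If $d=0$, they are exactly the obedient ALP outcomes that are flat.*

All theorems are proved in the Appendix. In part (I), Receiver asks for one informative result followed by enough blanks to bound its date. Sender then has finitely many attempts, and the experiment can be adjusted to offset them.

The number of admissible reports is thus a poor guide to a rule's effect. The window rule allows only $O(t^2)$ selections from $t$ results, yet it is equivalent to free cherry-picking. A proportional allowance permits exponentially many, yet it is equivalent to right truncation.

## 5 Equilibrium Analysis with Noisy Experiments

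When no single result is decisive, Receiver needs many results, and Sender may have selected all of them. The first two lemmas below hold for any technology.

Fix a feasible experiment $\lambda^*$ and a length $m\ge1$. A *record* is a message of $m$ results of $\lambda^*$ that is consistent with every state. Let $X_1,X_2,\dots$ be the results of running $\lambda^*$ at every date. Sender's *menu* $R$ is the set of records of the form $X_I$ with $I\in\mathcal F_m$. There are finitely many possible menus.

**Lemma 2.** *By repeating $\lambda^*$, Sender almost surely reaches a date at which he can send every record in $R$ and knows that he can obtain no other. Suppose Receiver takes the same action after all messages that are not records. Then it is optimal to wait for that date and send a best message among $R$ and silence. The same procedure is optimal after any history.*

*Proof.* Call a record $n$ *open* at $t$ if some $I\in\mathcal F_m$ has $X_{i_l}=n_l$ whenever $i_l\le t$. A record that is not open can never be obtained, and is not open later.

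Suppose $n$ stays open forever. Along a subsequence of the witnessing sets, the first $j$ dates form a fixed set $K$ and, if $j<m$, the next date tends to infinity. So $K$ is $m$-free and $X_K$ is the beginning of $n$. If $j=m$, then $n\in R$. If $j<m$, then $K$ has infinitely many pairwise disjoint completions. Almost surely, for each of the countably many pairs $(K,n)$, one of these completions carries the rest of $n$. Again $n\in R$. As there are finitely many records, almost surely a date comes at which every open record has been obtained.

For optimality, couple any strategy with $X$ by letting $\lambda^*$ yield $X_t$ whenever it is run at date $t$. Every record that this strategy sends lies in $R$. After an arbitrary history, the same argument applies with the past results held fixed. ∎

The next lemma removes the need for Receiver to commit to a test.

**Lemma 3.** *Let $w$ be a real function on menus and $T^0$ a set of records. Let $T$ maximize $\sum_{R:R\cap T\ne\emptyset}w(R)$ over the subsets of $T^0$. Then each menu meeting $T$ can be given a distribution $\sigma(\cdot|R)$ on $R\cap T$ so that $\sum_R w(R)\sigma(n|R)\ge0$ for every $n\in T$.*

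*Proof.* Among the menus meeting $T$, link one of negative weight to one of positive weight if they share a record in $T$. Let $\mathcal B$ be a collection of these negative menus, and delete from $T$ all their records. The menus in $\mathcal B$ then cease to meet $T$, and every positive menu that ceases to meet $T$ is linked to $\mathcal B$. By maximality, the menus linked to $\mathcal B$ have total weight at least $\sum_{R\in\mathcal B}|w(R)|$.

This is the condition of the supply-demand theorem (Gale 1957). So there are nonnegative flows on the links that total $|w(R)|$ at each negative menu and at most $w(R)$ at each positive one. For a link with flow $f$, pick a shared record in $T$, and let each endpoint $R$ send it with probability $f/|w(R)|$. The two contributions cancel. Assign all remaining probability arbitrarily within $R\cap T$. It belongs to menus of nonnegative weight. ∎

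Now let the technology be noisy, and fix an integer $k$ with $1\le k\le d$. Choose $m$ with $d_m\ge k$. The first $k$ dates of the sets in $\mathcal F_m$ form a finite family $\mathcal J$, say of $M$ subsets of $[N]$.

Let $\lambda^*$ report the outcome $Y_t$ of $\bar\lambda$ together with an independent *serial number* $U_t$, uniform on $[L]$. This is a garbling of $\bar\lambda$. For $E\subset Y^k$ and $C\subset[L]^k$, let $T(E,C)$ be the set of records whose first $k$ outcomes lie in $E$ and whose first $k$ serial numbers lie in $C$. Let $W_E$ be the fraction of $J\in\mathcal J$ with $Y_J\in E$. Then
$$\mathbb E_\omega W_E=\bar\lambda^k(E|\omega),$$
where $\bar\lambda^k$ is the law of $k$ independent draws.

**Lemma 4.** *Fix $s\in(0,1)$. Let $C$ contain each element of $[L]^k$ with probability $1-s^{1/M}$, independently across elements and of everything else. Then, averaging over $C$, for all $E$ and $\omega$,*
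$$\big|\Pr\nolimits_\omega\big(R\cap T(E,C)=\emptyset\big)-\mathbb E_\omega s^{W_E}\big|\le N^2/L .$$

*Proof.* The menu meets $T(E,C)$ exactly when some $J\in\mathcal J$ has $Y_J\in E$ and $U_J\in C$. Outside an event of probability at most $N^2/L$, the numbers $U_1,\dots,U_N$ are distinct, and hence so are the strings $U_J$. Given such results, the probability that none of the $MW_E$ relevant strings lies in $C$ is $s^{W_E}$. ∎

The rule enters only through the law of $W_E$, whose mean does not depend on the rule. This is why the bounds below are uniform over rules. Write $\underline v=\min_a v(a)$.

**Theorem 2.** *Let the technology be noisy.*

*(I) Fix the cap, the prior, the preferences and $\varepsilon>0$. There is $k$ such that every rule of depth at least $k$ has an equilibrium in which $\Pr(a=a_\omega)\ge1-\varepsilon$.*

*(II) If $d<\infty$, there is $\eta>0$, depending only on the rule and the cap, such that every equilibrium satisfies*
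$$\mathbb E[v(a)]-\underline v\ \ge\ \eta\,\big(\mathbb E[v(a)\mid\omega]-\underline v\big)\qquad\text{for every }\omega .$$

**Corollary 1.** *Fix a noisy technology. Receiver's full-information payoff is the supremum of her equilibrium payoffs, for all priors and preferences, if and only if $d=\infty$.*

*Proof.* Part (I) gives sufficiency. Suppose $d<\infty$. Let Sender get $1$ from approval and $0$ from rejection. Let Receiver get $1$ from approving in a state $\omega^\circ$ or rejecting in any other, and $0$ otherwise. Obedience and part (II) give
$$\mu_0(\omega^\circ)\Pr(\text{approve}\mid\omega^\circ)\ \ge\ \tfrac12\Pr(\text{approve})\ \ge\ \tfrac\eta2\Pr(\text{approve}\mid\omega^\circ).$$
If $\mu_0(\omega^\circ)<\eta/2$, she therefore never approves. ∎

## 6 The Binary-State Case

In the *approval problem*, two states $G$ and $B$ are equally likely. Sender gets $1$ from approval and $0$ from rejection. Receiver gets $1$ if she approves in $G$ or rejects in $B$, and $0$ otherwise. Her payoff is $(1+D)/2$, where
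$$D=p(\text{approve}|G)-p(\text{approve}|B).$$
Let $D^*$ be the supremum of $D$ over equilibria.

**Lemma 5.** *Suppose $B$ is consistent with every message. For any $\lambda^*$, $m$ and set of records $T^0$,*
$$D^*\ \ge\ \Pr\nolimits_G(R\cap T^0\ne\emptyset)-\Pr\nolimits_B(R\cap T^0\ne\emptyset).$$

*Proof.* Apply Lemma 3 to the set of all records, with $w(R)=\Pr_G(R)-\Pr_B(R)$. Let Receiver approve exactly on $T$. Let Sender use $\sigma$ if his menu meets $T$ and stay silent otherwise, which is optimal by Lemma 2. Then $D$ equals the maximum in Lemma 3, so it is nonnegative and at least the stated bound.

Each record in $T$ is sent at least as often in $G$ as in $B$. Silence is sent at least as often in $B$ as in $G$, because $D\ge0$. So Receiver's actions are optimal on the path. Degenerate beliefs support them off the path. ∎

### 6.1 The Worst Rule of a Given Depth

Let $\Delta_k$ be the total variation distance between $\bar\lambda^k(\cdot|G)$ and $\bar\lambda^k(\cdot|B)$. It is the largest $D$ that Receiver could attain by drawing $k$ observations herself. For $\Delta\in(0,1)$, define
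$$\phi(\Delta)=\max_{0\le s\le1}\big(s^{1-\Delta}-s\big)=\Delta(1-\Delta)^{(1-\Delta)/\Delta}.$$

**Theorem 3.** *Consider the approval problem with a noisy technology, and let $k\ge1$ be an integer.*

*(I) Every rule of depth at least $k$ has $D^*\ge\phi(\Delta_k)$.*

*(II) For each $\Delta\in(0,1)$, the infimum of $D^*$ over rules of depth $k$ and caps with $\Delta_k=\Delta$ is exactly $\phi(\Delta)$.*

Since $-\ln(1-\Delta)<\Delta/(1-\Delta)$, we have $\phi(\Delta)>\Delta/e$. The ratio $\phi(\Delta)/\Delta$ tends to $1/e$ as $\Delta\to0$. At the other end, $1-\phi(1-\varepsilon)\sim\varepsilon\ln(1/\varepsilon)$. So with strong evidence, selection multiplies Receiver's error by at most a logarithmic factor, however many selections the rule allows.

### 6.2 Data That Cannot Be Designed

Serial numbers require some freedom of design. Suppose now that the only feasible experiment is a test that fails with probability $\delta_G$ in $G$ and $\delta_B$ in $B$.

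Mark each date independently with probability $\delta$. Let $Z_m(\delta)$ be the smallest number of marked dates in a set of $\mathcal F_m$. By (R2), it is nondecreasing in $m$.

**Definition 3.** The rule *percolates* if $\lim_m\Pr(Z_m(\delta)=0)>0$ for some $\delta\in(0,1)$.

**Theorem 4.** *In the approval problem with a fixed pass/fail test, $D^*=1$ for all $0\le\delta_G<\delta_B<1$ if and only if the rule does not percolate.*

The proof of necessity uses the case $\delta_G=0$.

Every rule of finite depth percolates: the set $K_d$ of Lemma 1 is unmarked with probability $(1-\delta)^d$, and almost surely has unmarked completions. Bounded gaps do not percolate, because $g$ consecutive marks eventually occur.

A proportional allowance does percolate. If $1/(1-\delta)<c$ and $i_j$ is the $j$th unmarked date, then $i_j-cj$ is a random walk with negative drift. It stays nonpositive forever with positive probability. Thus an allowance of one percent can prevent learning from fixed data, whereas no proportional allowance prevents it under a noisy technology.

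## 7 Conclusion

How much of right truncation is needed depends on what Sender can design. With unrestricted experiments, a bound on the first reported date reproduces all its equilibrium outcomes. With noisy experiments, learning in all environments requires bounds on arbitrarily many dates, but the bounds may be as loose as one likes. With fixed pass/fail data, the rule must also stop Sender from avoiding rare failures.

For the last two technologies I have determined when Receiver can learn, but not the whole set of equilibrium outcomes. The equilibria may also involve very many experiments, so the results need not survive a fixed cost per experiment.

## A Appendix

### A.1 Proof of Theorem 1

*Necessity.* Obedience follows from (a) and (b). Just before sending his equilibrium message, Sender can run an experiment that reveals the state. He can then send either that message or his whole history, which induces $a_\omega$. This is profitable unless $p$ is ALP.

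If $d=0$, Lemma 1 shows that the empty set is $m$-free for every $m$. Sender can learn $\omega$ at date 1 and then, by retrying, obtain a best message among those sent in state $\omega$. This is profitable unless $p$ is flat.

*Receiver's strategy.* Let $p$ be obedient and ALP, and let $A_\omega$ be the support of $p(\cdot|\omega)$. View $Q=\prod_\omega\Delta(A_\omega)$ as a set of experiments with outcome set $\bigcup_\omega A_\omega$. Give the blank and revealing experiments other outcome names.

For $\lambda\in Q$ and $m\ge1$, let $n_a$ be the message $(\lambda,a)$ followed by $m-1$ blanks. Receiver plays $a$ after $n_a$. After any other message, she is certain of a consistent state with the lowest $v(a_\omega)$. Then:

$(*)$ In state $\omega$, every obtainable $n_a$ pays at least $v(a_\omega)$, and every other obtainable message pays at most $v(a_\omega)$.

By obedience, it suffices to find $\lambda$, $m$ and a strategy satisfying (c) that sends $n_a$ with probability $p(a|\omega)$.

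*Sufficiency in (II).* Take $m=1$ and $\lambda=p$. After any history Sender can obtain some $n_a$, since arbitrarily late singletons are admissible. By flatness and $(*)$, sending the first one he obtains is optimal. On the path he does so at date 1.

*Sufficiency in (I).* Choose $m$ and $N$ such that $i_1\le N$ on $\mathcal F_m$. At a history of length $t\ge N$, call date $i$ *usable* if some $I\in\mathcal F_m$ begins at $i$, $\lambda$ was run at $i$, and blanks were run at the other dates of $I\cap[t]$.

Sender can still obtain $n_a$ exactly when $a$ occurred at a usable date, and he does so by running blanks. By $(*)$, it is optimal to complete a best such message. If no date is usable, it is optimal to run the revealing experiment and disclose everything.

At the first $N$ dates, any experiment other than $\lambda$ or the blank can be replaced by the revealing one. Neither can appear in an $n_a$, and knowing the state lets Sender simulate the former. He therefore faces a finite problem, with $N$ successive choices among three experiments. Backward induction gives a strategy that is optimal after every history.

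Call a pure plan for this problem *safe* if it ends with a usable date on every path. Some optimal plan is safe. To see this, note that usability depends only on the sequence of experiments. Call a sequence *alive* if it extends to one of length $N$ with a usable date. The empty sequence is alive, since $[m]\in\mathcal F$. Whenever a plan is about to leave the alive sequences, let it follow such an extension instead. By $(*)$, this does not lower its payoff in any state.

The safe plans form a finite set that does not depend on $\lambda$. For a safe plan $\pi$, let $g_\pi(\lambda)\in Q$ be the conditional law of the best outcome at a usable date, with ties broken by a fixed order. It is polynomial in $\lambda$. Since $\lambda$ is run at most $N$ times,
$$g_\pi(\lambda)(a|\omega)\le N\lambda(a|\omega).\tag{1}$$

Let $\Gamma(\lambda)$ be the convex hull of $g_\pi(\lambda)$ over the optimal safe plans. It has nonempty convex values and a closed graph. Following Arieli and Stewart (2025), consider the correspondence
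$$\lambda\mapsto\{\lambda+(p-g)/N:\ g\in\Gamma(\lambda)\}.$$
By (1), it maps $Q$ into $Q$. Kakutani's theorem gives a fixed point, at which $p\in\Gamma(\lambda)$. So a mixture of optimal plans, equivalently a behavior strategy, induces $p$. ∎

### A.2 Proof of Theorem 2

*Part (I).* Number the states so that $v(a_{\omega_1})\ge\dots\ge v(a_{\omega_\ell})$. Choose $\gamma\in(0,1)$ such that each $a_\omega$ is optimal whenever $\omega$ has probability at least $1-\gamma$.

Let $\epsilon_k$ be the smallest number for which some partition $(E_1,\dots,E_\ell)$ of $Y^k$ has $\bar\lambda^k(E_j|\omega_j)\ge1-\epsilon_k$ for all $j$. Full support gives $\epsilon_k>0$, and the law of large numbers gives $\epsilon_k\to0$. Take $k$ with $\epsilon_k<1$, and apply Lemma 4 with $s=\epsilon_k$ and $L\ge2N^2/\epsilon_k$.

Put $T_j^0=T(E_j,C)$. These sets are disjoint. In state $\omega_j$, call the menu *misleading* if it misses $T_j^0$ or meets $T(Y^k\setminus E_j,C)$. For $W\in[0,1]$ we have
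$$s^W\le1-W+s\qquad\text{and}\qquad 1-s^W\le W\ln(1/s).$$
Averaged over $C$, the probability of a misleading menu is therefore at most
$$\zeta=\epsilon_k\big(3+\ln(1/\epsilon_k)\big).$$
Fix a list $C$ for which this bound holds under the prior.

For $j=1,\dots,\ell-1$ in turn, apply Lemma 3 to $T_j^0$ with
$$w_j(R)=\Pr(\omega_j,R)-(1-\gamma)\Pr(R)$$
if $R$ misses $T_1,\dots,T_{j-1}$, and $w_j(R)=0$ otherwise. This yields $T_j\subset T_j^0$ and $\sigma_j$.

Receiver plays $a_{\omega_j}$ on $T_j$ and $a_{\omega_\ell}$ elsewhere. Sender uses $\sigma_j$ for the first $j$ such that $R$ meets $T_j$, and is silent if there is none. This is optimal by Lemma 2. By Lemma 3, each on-path record in $T_j$ gives $\omega_j$ probability at least $1-\gamma$. Off the path every state is consistent, so degenerate beliefs support Receiver's actions.

It remains to bound the error and to check silence. Let $S_j$ be the event that $R$ meets $T_j^0$ but misses $T_1,\dots,T_j$. Comparing the maximizer $T_j$ with $T_j^0$ gives $\Pr(\omega_j,S_j)\le(1-\gamma)\Pr(S_j)$. Hence
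$$\gamma\Pr(S_j)\le\Pr(S_j,\ \omega\ne\omega_j)\le\zeta .$$

Suppose the menu is not misleading and no $S_j$ occurs. Then Sender sends a record in $T_j$ in state $\omega_j$ for $j<\ell$, and is silent in state $\omega_\ell$. This fails with probability at most $\xi=\ell\zeta/\gamma$. For $\xi<\mu_0(\omega_\ell)$, silence thus gives $\omega_\ell$ probability at least $1-\xi/\mu_0(\omega_\ell)$.

Choose $k$ so large that $\xi\le\min\{\varepsilon,\gamma\mu_0(\omega_\ell)\}$. This choice does not depend on the rule, and it gives the required equilibrium.

*Part (II).* Let $\kappa=\min_{y,\omega,\omega'}\bar\lambda(y|\omega)/\bar\lambda(y|\omega')\in(0,1)$. Every garbling satisfies $\lambda(y|\omega)\ge\kappa\lambda(y|\omega')$. Fix an equilibrium and a state $\omega^\circ$, and consider the following deviation.

Sender draws a head $J$ uniformly from $\mathcal H$ and sets $j=|J|$. He then plays his equilibrium strategy in an imaginary game. At imaginary dates outside $J$, he draws the outcome himself as if the state were $\omega^\circ$. At the $l$th date of $J$, he runs the requested experiment for real, at the $l$th date of $K_j$, and uses its outcome. He fills the intervening real dates with blanks.

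In any true state, each finite imaginary play has between $\kappa^j$ and $\kappa^{-j}$ times its equilibrium probability in state $\omega^\circ$. In particular, the imaginary game ends almost surely.

Suppose it ends with a message $n$ drawn from a set whose head is $J$. Then $K_j$ is $|n|$-free and carries the first $j$ entries of $n$. Also, $n$ is consistent with every state. So Sender obtains $n$ by retrying, and sends it. In all other cases he stays silent.

Summing over $J$, the deviation pays at least
$$\underline v+\frac{\kappa^d}{|\mathcal H|}\big(\mathbb E[v(a)\mid\omega^\circ]-\underline v\big).$$
It is not profitable, so $\eta=\kappa^d/|\mathcal H|$ works. ∎

### A.3 Proof of Theorem 3

*Part (I).* Let $r(y)=\bar\lambda(y|G)/\bar\lambda(y|B)$ and $E=\{y\in Y^k:\prod_l r(y_l)\ge1\}$. Then $\bar\lambda^k(E|G)-\bar\lambda^k(E|B)=\Delta_k$.

The law of $r$ in $G$ first-order dominates its law in $B$. Couple the two outcome sequences, independently across dates, so that $r$ is always weakly higher in $G$. The two versions of $W_E$ then satisfy $0\le W^B\le W^G\le1$ and $\mathbb E[W^G-W^B]=\Delta_k$. For $s\in(0,1)$,
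$$s^{W^B}-s^{W^G}=s^{W^G}\big(s^{-(W^G-W^B)}-1\big)\ \ge\ s\big(s^{-(W^G-W^B)}-1\big).$$
By Jensen's inequality, the expectation is at least $s^{1-\Delta_k}-s$.

Take the maximizing $s$. By Lemma 4, some list $C$ satisfies
$$\Pr\nolimits_G\big(R\cap T(E,C)\ne\emptyset\big)-\Pr\nolimits_B\big(R\cap T(E,C)\ne\emptyset\big)\ \ge\ \phi(\Delta_k)-2N^2/L .$$
Apply Lemma 5 and let $L\to\infty$.

*Part (II).* By part (I), only an upper bound is needed. Let the cap have outcomes $+$ and $-$, with
$$\bar\lambda(+|G)=\alpha<1,\qquad\bar\lambda(+|B)=\beta=(\alpha^k-\Delta)^{1/k}.$$
For $\alpha$ near $1$, only the all-plus string in $Y^k$ is likelier in $G$, so $\Delta_k=\alpha^k-\beta^k=\Delta$. Every garbling satisfies $\lambda(y|B)\ge(\beta/\alpha)\lambda(y|G)$. Put $\theta=(\beta/\alpha)^k=1-\Delta/\alpha^k$.

Split $[Mk]$ into $M$ consecutive blocks of $k$ dates. Let the rule admit every initial segment of a block, and every whole block followed by arbitrary later dates. This rule satisfies (R1) and (R2) and has depth $k$.

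Fix an equilibrium, with approval probabilities $p_G$ and $p_B$. If silence is approved, then $D=0$, so suppose it is not. Call a string of $k$ results *winning* if it begins with an approved message or is the beginning of one. Approval requires some block to carry a winning string, once the history is padded with blanks. Conversely, a winning block lets Sender secure approval, by retrying if necessary.

Let $x_\omega$ be the supremum, over adaptive plans for one block, of the probability of a winning string in state $\omega$. Then
$$x_B\ge\theta x_G,\qquad p_\omega\le q_\omega:=1-(1-x_\omega)^M .$$

Sender could use the first $M'=\lceil\sqrt M\rceil$ blocks to estimate the state, with error at most $\epsilon_{M'}$ as defined in A.2. He could then follow a nearly best plan for the estimated state in each remaining block. For $x\in[0,1]$,
$$(1-x)^{M-M'}-(1-x)^M\le M'/M,$$
because the left side is the sum of the last $M'$ of the $M$ nonincreasing terms $x(1-x)^l$, $0\le l<M$, whose total is at most one.

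This deviation is not profitable. Hence $p_G+p_B\ge q_G+q_B-2\rho_M$, where $\rho_M=M'/M+\epsilon_{M'}\to0$. It follows that
$$D=2p_G-(p_G+p_B)\ \le\ q_G-q_B+2\rho_M\ \le\ (1-\theta x_G)^M-(1-x_G)^M+2\rho_M .$$

Put $z=Mx_G$. Then $(1-\theta x_G)^M\le e^{-\theta z}$, and
$$(1-z/M)^M\ \ge\ e^{-z}(1-z^2/M^2)^M\ \ge\ e^{-z}(1-z^2/M)\ \ge\ e^{-z}-1/M .$$
Therefore $D^*\le\phi(1-\theta)+1/M+2\rho_M$. Let $M\to\infty$ and then $\alpha\to1$. ∎

### A.4 Proof of Theorem 4

*Necessity.* Suppose $\Pr(Z_m(\delta)=0)\ge b>0$ for all $m$. Take $\delta_G=0$ and $\delta_B=\delta$. In an equilibrium with $D>0$, some approved message is sent in $G$, so it consists of $m$ passes for some $m\ge1$.

By the first claim of Lemma 2, Sender can obtain this message with probability one in $G$ and at least $b$ in $B$. Hence $p_G+p_B\ge1+b$, and so $D\le1-b$.

*Sufficiency.* Suppose the rule does not percolate. If $\delta_G=0$, apply Lemma 5 to the record of $m$ passes. This gives $D^*\ge1-\Pr(Z_m(\delta_B)=0)\to1$.

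Now let $\delta_G>0$, and write $z_m(\delta)=\mathbb EZ_m(\delta)$. For $\delta'<\delta''$, marks of density $\delta'$ arise by keeping each mark of density $\delta''$ with probability $\delta'/\delta''$. So $Z_m(\delta)$ is stochastically increasing in $\delta$. Counting the marks kept on a set that is optimal at density $\delta''$ gives
$$z_m(\delta')\le(\delta'/\delta'')\,z_m(\delta'').\tag{2}$$
In particular, $z_m(\delta_G)\ge h\Pr(Z_m(\delta_G/h)\ge1)$ for every integer $h\ge2$, and the right side tends to $h$. Hence $z_m(\delta_G)\to\infty$.

For a function $f$ of finitely many independent Bernoulli($\delta$) variables, let $\partial_if$ be its change when variable $i$ moves from $0$ to $1$. The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1) and direct differentiation give
$$\operatorname{Var}f\le\delta(1-\delta)\sum_i\mathbb E(\partial_if)^2,\qquad\frac{d}{d\delta}\mathbb Ef=\sum_i\mathbb E\,\partial_if .$$
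Let $f$ be the smallest number of marks over the sets of $\mathcal F_m$ contained in $[t]$, with $t\ge m$. Then $\partial_if\in\{0,1\}$, so $\operatorname{Var}f\le\frac{d}{d\delta}\mathbb Ef$.

Divide by $(\mathbb Ef)^2$, integrate over $\delta$, and let $t\to\infty$. Since $f\le m$ and $f$ decreases to $Z_m$, bounded convergence and Fatou's lemma give, for large $m$,
$$\int_{\delta_G}^{\delta_B}\frac{\operatorname{Var}Z_m(\delta)}{z_m(\delta)^2}\,d\delta\ \le\ \frac1{z_m(\delta_G)}\ \longrightarrow\ 0 .$$

So there are $\delta'_m$ in the first third of $[\delta_G,\delta_B]$, and $\delta''_m$ in the last third, at which the integrand tends to zero. By (2), $z_m(\delta'_m)\le c\,z_m(\delta''_m)$, where $c=(2\delta_G+\delta_B)/(\delta_G+2\delta_B)<1$.

Put $k_m=\frac{1+c}2z_m(\delta''_m)$. Chebyshev's inequality at $\delta'_m$ and $\delta''_m$, together with monotonicity in $\delta$, gives
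$$\Pr\big(Z_m(\delta_G)\le k_m\big)\to1,\qquad\Pr\big(Z_m(\delta_B)\le k_m\big)\to0 .$$
Applying Lemma 5 to the records with at most $k_m$ failures yields $D^*=1$. ∎
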